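\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\D}{\mathrm d}
\newcommand{\op}{\mathsf{op}}

\title{Rough score estimates provably defeat the corrector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
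The analysis of the probability flow ODE by Chen, Chewi, Lee, Li, Lu, and Salim rests on a corrector which converts Wasserstein error into total variation error at a dimension-free rate. It requires the score \emph{estimate} to be Lipschitz, and they asked whether this assumption can be lifted. We show that no choice of corrector lifts it, and we determine what is possible without it. Given an $L^2$-accurate, $\wh L$-Lipschitz estimate of an $L$-Lipschitz score, the largest Wasserstein error that any algorithm can correct is $\widetilde\Theta(\min\{\wh L,L\sqrt d\}^{-1/2})$. For unrestricted estimates it therefore vanishes like $d^{-1/4}$. This barrier holds for well-conditioned log-concave targets with unlimited queries, and for isotropic Gaussians with polynomially many queries. Correctors which can re-noise the sample escape it, by an amount that we also determine.
\end{abstract}

\section{Introduction}

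A predictor--corrector sampler~\cite{Song21} alternates between two operations. The predictor follows the probability flow ODE to a lower noise level. The corrector stays at that level and runs a Markov chain, driven by the learned score, to repair the errors made so far.

Chen, Chewi, Lee, Li, Lu, and Salim~\cite{CCL23} gave the first polynomial-time guarantees for this scheme. Their central tool is \emph{Wasserstein-to-TV regularization}. Let the target $q$ have an $L$-Lipschitz score, and suppose that the predictor delivers a sample from a law $p$. They prove that a short run of overdamped or underdamped Langevin Monte Carlo, with small enough steps, achieves total variation (TV) error
\begin{equation}\label{eq:ccl}
O\bigl(\sqrt L\,W_2(p,q)+\esc/\sqrt L\bigr),
\end{equation}
where $\esc$ is the $L^2(q)$ error of the score estimate \cite[Theorems 4 and 5]{CCL23}. The dimension does not appear. This is why the predictor only has to be accurate in Wasserstein distance, and later accelerated and parallel samplers rely on the same tool~\cite{GCC25,CRYR24}.

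The bound~\eqref{eq:ccl} assumes that the estimate is itself $L$-Lipschitz. Score matching does not ensure this, and the analysis of the reverse SDE does not need it~\cite{CCL23a}. Whether it can be removed was left open in~\cite[\S3.1]{CCL23}.

An example on which Langevin Monte Carlo fails would not settle the matter, since a better corrector might smooth the estimate, average many queries, or add a Metropolis filter. We therefore consider all correctors at once and ask for the \emph{correction radius}: the largest Wasserstein error that some algorithm can turn into a small TV error. By~\eqref{eq:ccl}, the radius is at least of order $1/\sqrt L$ for Lipschitz estimates. We find that for general estimates it is smaller by a factor of $d^{1/4}$, up to logarithms.

\subsection{Our contributions}

\begin{itemize}
\item We prove a lower bound for every corrector, with no restriction on queries or computation (Theorem~\ref{thm:lower}). The hard targets have condition number at most $3$.
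\item We show that the $d^{-1/4}$ barrier persists for $\cN(\mu,I)$ with unknown mean, for every corrector making polynomially many queries (Theorem~\ref{thm:gauss}). It can thus arise at any noise level.
\item We give a corrector which attains the lower bound (Theorem~\ref{thm:upper}). This determines the radius up to a universal constant, and the optimal TV error up to a logarithmic factor in all parameter regimes.
\item We deduce that the algorithms of~\cite{CCL23} fail without the Lipschitz assumption, whatever is substituted for their correctors (Theorem~\ref{thm:end}).
\end{itemize}

\begin{thm}[Informal]
Suppose that the true score is $L$-Lipschitz. Suppose that $\wh L$-Lipschitz estimates with inverse polynomial $L^2$ error are available at the current noise level and at levels up to $\theta\le 1/L$ above it. Then the correction radius is
\[
\widetilde\Theta\Bigl(\max\Bigl\{\frac1{\sqrt{\wh L}},\ \frac1{\sqrt L\,d^{1/4}},\ \sqrt\theta\Bigr\}\Bigr).
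\]
\end{thm}

The three terms come from three sources of robustness: regularity of the estimate, thickness of the typical set, and re-noising. No algorithm can combine them to beat the best one by more than logarithmic factors. In particular, for rough estimates, a corrector which adds noise and then denoises, as in restart sampling~\cite{Xu23}, tolerates polynomially larger errors than any corrector confined to one noise level.

\subsection{Related works}

Langevin dynamics tolerates $L^2$ score error from a $\chi^2$-warm start~\cite{LLT22}. Cao, Chen, Sridharan, and Wu~\cite{CCSW26} show that it can fail from a Gaussian initialization or from the training data. The closest lower bound is due to Gu, Tian, Yang, and Zhu~\cite{GTYZ26}. They rule out all algorithms by giving two well-separated Gaussians a common Lipschitz estimate, and we use the same indistinguishability principle; see also~\cite{KHR23,GMRR26}. In the examples of~\cite{CCSW26,GTYZ26}, the relevant distributions are at Wasserstein distance $\Omega(1/\sqrt L)$ or more. They are therefore consistent with~\eqref{eq:ccl} holding for arbitrary estimates. Our examples lie polynomially inside this radius.

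Small score errors are known to break the ODE \emph{without} a corrector~\cite{LWCC24,LDG24,Zhou26}. The idea of pushing the iterate onto a lattice appears in~\cite{LWCC24,WZ26}. The query lower bounds of~\cite{XP26,WZ26} give the sampler access to the whole range of noise levels, and use mixtures whose true scores have dimension-dependent Lipschitz constants. Our likelihood ratio gate is a variant of the mask of Xun and Price~\cite{XP26}. Gaussians with trigonometric perturbations are hard instances for Metropolized samplers~\cite{CLA21,LST21b}.

Our upper bound uses a step of the proximal sampler~\cite{LST21a}, at the step size $1/(L\sqrt d)$ found in~\cite{FYC23} and attained with gradient queries in~\cite{CCDR26}. It also uses a discrete-time Harnack inequality of the kind developed in~\cite{AC23}.

\section{Preliminaries}

\subsection{Forward processes and predictor steps}

We write $q_t=q*\cN(0,2tI)$ for the heat flow started at $q$, and $q_t^\to$ for the Ornstein--Uhlenbeck (OU) process started at $q$. They differ by a change of variables: $q_t^\to$ is $q_{(e^{2t}-1)/2}$ dilated by $e^{-t}$. We study correctors along the heat flow, where the problem is scale invariant, and return to the OU process for end-to-end statements. Time always runs forward.

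Given an estimate $s_t^\to$ of $\nabla\ln q_t^\to$, the predictor step of~\cite{CCL23} from time $t$ to time $t-h$ is
\begin{equation}\label{eq:pred}
x\mapsto e^hx+(e^h-1)\,s_t^\to(x).
\end{equation}

\subsection{Corrector steps}

Langevin Monte Carlo (LMC) with drift $s$ and step size $\eta$ iterates $x\mapsto x+\eta s(x)+\sqrt{2\eta}\,\xi$ with fresh $\xi\sim\cN(0,I)$. Running it for time $t$ means taking $t/\eta$ steps.

A general \emph{corrector} is any rule which assigns a Markov kernel $K$ on $\R^d$ to a family of estimates $(s_t)_{0\le t\le\theta}$. It knows the numerical parameters below, receives one sample from $p$, and outputs a sample from $pK$. A \emph{query} is an evaluation of some $s_t$ at one point. The correctors of~\cite{CCL23} have $\theta=0$.

\paragraph{Notation.} The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. We write $\gamma=\cN(0,I)$ and $\mu f=\int f\,\D\mu$, and we identify measures with their densities.

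\section{Results}

\subsection{Assumptions}

Fix $d\ge1$, $0<L<\infty$, $\wh L\in[L,\infty]$, $\theta\in[0,1/L]$, and $W,\esc>0$. An \emph{instance} consists of $q$, $p$, and $(s_t)_{0\le t\le\theta}$ satisfying the following.

\begin{asm}[Lipschitz score]\label{a:smooth}
$q=e^{-U}$ has finite second moment, $U\in C^2$, and $\norm{\nabla^2\ln q_t}_\op\le L$ for all $t\ge0$.
\end{asm}
\begin{asm}[Wasserstein error]\label{a:w}
$W_2(p,q)\le W$.
\end{asm}
\begin{asm}[regularity of the estimate]\label{a:lip}
Each $s_t$ is $\wh L$-Lipschitz. If $\wh L=\infty$, it is only required to be Borel.
\end{asm}
\begin{asm}[score estimation error]\label{a:err}
$\E_{q_t}\norm{s_t-\nabla\ln q_t}^2\le\esc^2$ for each $t\in[0,\theta]$.
\end{asm}

The \emph{error} of a corrector is the supremum of $\TV(pK,q)$ over instances. The setting of~\cite{CCL23} is $\wh L=L$; our interest is in $\wh L\gg L$. The answer is expressed through
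\[
\ell_*=\ln\Bigl(e+\frac1{W\esc}\Bigr),\qquad
\Lambda_\ell=\min\Bigl\{\wh L,\ L\max\bigl(1,\sqrt{d/\ell}\bigr),\ \frac1\theta\Bigr\}\ge L.
\]

\subsection{Lower bounds}

\begin{thm}[all correctors]\label{thm:lower}
Every corrector has error
\[
\gtrsim\min\Bigl\{1,\ \frac{\Lambda_{\ell_*}W^2}{\ell_*}+\sqrt{W\esc},\ (L\sqrt d\,W^2)^{1/3}\Bigr\}.
\]
If $W^2\ge C\ell_*/\Lambda_{\ell_*}$, the error is at least $1/3$. Both bounds hold on instances where $q$ is strongly log-concave with condition number at most $3$ and each $s_t$ is a $C^\infty$ gradient field.
\end{thm}

These targets oscillate on a fine scale, whereas most corrector steps act on targets that have already been smoothed by noise. The next result shows that smoothing does not help an efficient corrector. Note that $\cN(\mu,I)$ is the law at OU time $t$ of the data $\cN(e^t\mu,I)$.

\begin{thm}[Gaussian targets]\label{thm:gauss}
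Let $\theta=0$, $L=1$, $\wh L\ge C$, and let $k$ be an integer with $C\le k\le cd$. Put
\[
W^2=Ck\max\bigl\{\wh L^{-2/3},\sqrt{k/d}\bigr\},\qquad \esc=C\sqrt d\,e^{-k}.
\]
For every corrector making at most $e^k$ queries, there is an instance with $q=\cN(\mu,I)$ and $\norm\mu^2\le2d$ on which $\TV(pK,q)\ge1-Ce^{-k}$.
\end{thm}

\subsection{Algorithm and matching guarantee}

Fix $\ell\in[1,\ell_*]$, and set
\begin{equation}\label{eq:params}
\ep=\sqrt{W\esc},\qquad h=\min\{c/\Lambda_\ell,\ W^2/\ep\},\qquad \tau=W^2/\ep^2.
\end{equation}

\paragraph{Algorithm 1.} If $\ep>1/2$ or $\Lambda_\ell W^2>\ell$, return the input $x$. Otherwise, do the following.
\begin{enumerate}
\item \textbf{Regularize}, according to which term attains the minimum in $\Lambda_\ell$.
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda_\ell=\wh L$: run LMC with drift $s_0$ for time $h$.
\item If $\Lambda_\ell=1/\theta$: draw $y\sim\cN(x,2hI)$. From $y$, run the Euler discretization of the reverse SDE $\D z_t=2s_{h-t}(z_t)\,\D t+\sqrt2\,\D B_t$ for time $h$.
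\item Otherwise: draw $y\sim\cN(x,2hI)$ and then $z_0\sim\cN(y+2hs_0(y),2hI)$. From $z_0$, run LMC with drift $z\mapsto s_0(z)-(z-y)/(2h)$ for time $4h\ln(1/\ep)$.
\end{enumerate}
\item \textbf{Equilibrate}: run LMC with drift $s_0$ for time $\tau$.
\end{enumerate}
Each step size is the largest one that divides the running time and is at most $h\ep^3/d$ in step 1(c), or at most $\min\{1/L,\esc^2/(L^2d)\}$ elsewhere.

\begin{thm}[matching corrector]\label{thm:upper}
For every $\ell\in[1,\ell_*]$, Algorithm 1 makes $O(d/(W\esc)^4)$ queries and has error
\[
\lesssim \frac{\Lambda_\ell W^2}{\ell}+e^{\ell/4}\sqrt{W\esc}.
\]
Moreover, adding Gaussian noise of a suitable variance, with no queries, has error $\lesssim(L\sqrt d\,W^2)^{1/3}$.
\end{thm}

Since $\Lambda_1\le\sqrt{\ell_*}\,\Lambda_{\ell_*}$, taking $\ell=1$ matches Theorem~\ref{thm:lower} within a factor $O(\ell_*^{3/2})$ for all parameter values. Taking $\ell=\ell_*$ makes the second term $O((W\esc)^{1/4})$ and gives the radius up to a constant.

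\begin{cor}[correction radius]\label{cor:radius}
Suppose $W\esc\le c$. If $W^2\le c\ell_*/\Lambda_{\ell_*}$, some corrector has error at most $1/100$. If $W^2\ge C\ell_*/\Lambda_{\ell_*}$, every corrector has error at least $1/3$.
\end{cor}

For example, take $\wh L=\infty$, $\theta=0$, and $L=1$. If $\esc=d^{-\Theta(1)}$, the radius is $\Theta(d^{-1/4}\ln^{3/4}d)$. By Theorem~\ref{thm:gauss}, the same is true for Gaussian targets and polynomially many queries. To recover the constant radius of~\eqref{eq:ccl} through accuracy alone, $\esc=\exp(-\Theta(d^{1/3}))$ is necessary and sufficient.

\subsection{End-to-end consequences}

Consider Algorithms 1 and 2 of~\cite{CCL23} with $L=2$ and predictor step size $h$, where $1/(2h)$ is an integer. Whatever correctors they use, they have the following form.
\begin{enumerate}[label=(\roman*)]
\item Produce a point by some procedure which uses only the estimates $s_t^\to$ with $t\ge\frac12+h$.
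\item Apply the predictor steps~\eqref{eq:pred} at times $t=\frac12+h,\ \frac12,\ \frac12-h,\dotsc,2h$.
\item Produce the output by some procedure which uses only the history and the estimates $s_t^\to$ with $t\le h$ or $t\ge\frac12+h$.
\end{enumerate}
We allow the procedures in (i) and (iii) to be arbitrary, with unlimited queries.

\begin{thm}[no corrector lifts the assumption]\label{thm:end}
Let $C\le\ell\le cd^{1/3}$ and $h\le1/(10\ell)$. For every sampler of the form (i)--(iii), there are a data distribution $q$ and $C^\infty$ estimates $(s_t^\to)_{t\ge0}$ with the following properties.
\begin{itemize}
\item $\E_q\norm x^2=d$, and $\frac12I\preceq-\nabla^2\ln q_t^\to\preceq\frac32I$ for all $t$.
\item Each $s_t^\to$ has $L^2(q_t^\to)$ error at most $e^{-\ell}$ and is $(e^{6\ell}/h)$-Lipschitz.
\item The law of the output is at TV distance at least $1/3$ from $q$.
\end{itemize}
\end{thm}

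With $\ell=\Theta(\ln d)$ and $h=d^{-\Theta(1)}$, the Lipschitz assumption of~\cite{CCL23} cannot even be relaxed to $\wh L=\mathrm{poly}(d)$. The same construction limits arbitrary samplers on a uniform grid of noise levels.

\begin{cor}[uniform grids]\label{cor:grid}
Let $\ell\ge C$ and $C\ell\max\{1/\wh L,\sqrt{\ell/d}\}\le h\le1$. Consider any sampler which sees only $s_0^\to,s_h^\to,s_{2h}^\to,\dotsc$. It has TV error at least $1/3$ for some data as in Theorem~\ref{thm:end} and some $\wh L$-Lipschitz estimates with $L^2$ error at most $e^{-\ell}/\sqrt h$.
\end{cor}

\section{Proof overview}

\paragraph{Why the dimension enters.} A rough estimate is reliable only at typical points of $q$, and the input need not be one. Noise of variance $h$ per coordinate hides a displacement of size $\sqrt h$. Unless it is balanced by a drift, however, it can raise the potential by about $Lhd$, while the potential typically fluctuates by $\sqrt d$. A corrector which cannot yet trust its drift is thus limited to $h\lesssim1/(L\sqrt d)$. The lower bounds show that there is no way around this.

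\paragraph{One estimate for two targets.} Multiply each coordinate of $\gamma$ by $1+a\sin(\omega x_i)$. The product is nearly singular to $\gamma$ once $a^2d$ is a large constant. It remains well conditioned as long as $a\omega^2$ is small, which permits $\omega\approx d^{1/4}$. Yet its Wasserstein distance to $\gamma$ is only about $1/\omega$. Switching between the two scores according to the likelihood ratio gives one estimate that is accurate for both targets, with Lipschitz constant $O(\omega^2)$. The oscillation survives the heat flow for time $1/\omega^2$. These three constraints on $\omega^2$ are the three terms of $\Lambda_\ell$.

\paragraph{Gaussian targets.} Here we move the sample onto a lattice inside a hidden subspace, and let the estimate reveal $\mu$ only at typical points away from the lattice. A corrector ignorant of $\mu$ leaves the typical set if it moves much farther than $d^{1/4}$. A shorter move has too small a component in the hidden subspace to leave the lattice.

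\paragraph{Correcting up to the radius.} Step 1 of Algorithm 1 nearly preserves $q$ and satisfies a Harnack inequality at scale $\sqrt h$. This transfers $L^2(q)$ bounds from an exact sample to the displaced one, after which step 2 needs no regularity of the estimate. The main difficulty is case (c), where the noise has to be undone using only the score of $q$. We do this with an exponential moment bound for $\Delta q/q$, which quantifies the thickness of the typical set for every smooth target.

\paragraph{Switching off the predictor.} In the end-to-end setting, the predictor visits the levels at which the oscillation emerges. A tiny error in one step moves the iterate onto a family of hyperplanes. There the later estimates can pretend that the data is Gaussian. The final correctors are then left with an indistinguishable pair.

\section{Conclusion}

We have determined how far Wasserstein-to-TV regularization extends beyond Lipschitz score estimates. At a single noise level, it loses the smaller of the factors $(\wh L/L)^{1/2}$ and $d^{1/4}$, up to logarithms. Theorem~\ref{thm:end} concerns the schedule of~\cite{CCL23}, and does not exclude samplers which inject noise between all predictor steps. Some questions remain.
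\begin{itemize}
\item For Gaussian targets and polynomially many queries, our bounds match when $\wh L\gtrsim d^{3/4}$. For smaller $\wh L$ they only place the radius between $\wh L^{-1/2}$ and $\wh L^{-1/3}$, up to logarithms. Which exponent is correct?
\item We have not optimized the number of queries in Theorem~\ref{thm:upper}. How many are needed at the radius?
\item How rough are trained estimates at the scale of actual predictor errors?
\end{itemize}

\appendix

\section{Notation and overview}

We construct the hard pair in \S\ref{s:pair}, prove Theorems~\ref{thm:lower} and~\ref{thm:gauss} in \S\ref{s:lower}, prove Theorem~\ref{thm:upper} in \S\ref{s:upper}, and prove the end-to-end results in \S\ref{s:end}. Kernels act on measures from the right. A density is \emph{$\beta$-smooth} if its logarithm is $C^2$ with Hessian bounded by $\beta$ in operator norm. Besides Girsanov's theorem and standard Gaussian concentration, we use the following facts.
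\begin{enumerate}[label=(F\arabic*)]
\item\label{f:peyre} $W_2(\mu,\nu)\le2\sup\{\nu f-\mu f:\ \mu\norm{\nabla f}^2\le1\}$ \cite[Theorem 1]{Pey18}.
\item\label{f:pisier} If $Z\sim\cN(m,\sigma^2I)$ and $F\in C^1$ has Lipschitz gradient, then $\E e^{F(Z)-\E F(Z)}\le\E\exp(\frac{\pi^2\sigma^2}8\norm{\nabla F(Z)}^2)$ \cite[Theorem 2.2]{Pis86}.
\item\label{f:semi} Let $(P_t)$ be the Langevin semigroup of a $\beta$-smooth density $\pi$, and let $\phi\in C_c^\infty$ take values in $[0,1]$. Then $P_t\phi\in C^1$, $\pi\norm{\nabla P_t\phi}^2\le1/(2t)$, and $\sup\norm{\nabla P_t\phi}^2\lesssim\max\{\beta,1/t\}$. If $\pi$ is $\alpha$-strongly log-concave, then $\chi^2(\nu P_t\,\Vert\,\pi)\le e^{-2\alpha t}\chi^2(\nu\,\Vert\,\pi)$ \cite[Chapter 4]{BGL14}.
\end{enumerate}

\section{A pair of targets with a common estimate}\label{s:pair}

Write $v=1+2t$ and $\gamma_t=\cN(0,vI)$. Let $A>0$ and $\omega\ge1$, and assume that
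\begin{equation}\label{eq:adm}
\omega=1\qquad\text{or}\qquad A\omega^4\le d/16.
\end{equation}
If $\omega=1$, let $q=\cN(\sqrt A\,e_1,I)$. If $\omega>1$, let
\[
q(x)=\gamma(x)\prod_{i=1}^d(1+a\sin\omega x_i),\qquad a=\sqrt{A/d}\le\frac1{4\omega^2}.
\]
This is a probability density because the sine is odd. In both cases put $V_t=\ln(q_t/\gamma_t)$.

\begin{lem}[the hard pair]\label{l:pair}
\begin{enumerate}[label=(\roman*)]
\item For all $t\ge0$, $\norm{\nabla^2V_t}_\op\le1/(2v^2)$ and $\norm{\nabla V_t}\le2\omega\sqrt A/v$. If $\omega>1$, the last bound holds with an additional factor $e^{-\omega^2t/v}$.
\item $W_2(q,\gamma)\le4\sqrt A/\omega$.
\item For $t\le1/\omega^2$, $\int\sqrt{q_t\gamma_t}\le e^{-A/600}$. In particular, $\TV(q,\gamma)\ge1-e^{-A/600}$.
\item If $A\le1$, then $\TV(q,\gamma)\gtrsim\sqrt A$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\omega=1$, then $V_t$ is affine with gradient $\sqrt A\,e_1/v$. Also $W_2(q,\gamma)=\sqrt A$ and $\int\sqrt{q_t\gamma_t}=e^{-A/(8v)}$, so all four claims hold. Suppose from now on that $\omega>1$.

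(i) Under the heat flow from $\gamma$, the starting point given the endpoint $x$ has law $\cN(x/v,(2t/v)I)$. Averaging $q/\gamma$ over this law gives
\[
V_t(x)=\sum_i\ln\bigl(1+a_t\sin(\omega x_i/v)\bigr),\qquad a_t=ae^{-\omega^2t/v}.
\]
For $0\le b\le1/2$, the function $\ln(1+b\sin u)$ has derivatives $b\cos u/(1+b\sin u)$ and $-b(b+\sin u)/(1+b\sin u)^2$. Both are at most $2b$ in absolute value, because $|b+\sin u|\le1+b\sin u$. This gives (i).

(ii) Let $Z\sim\cN(0,1)$, and let $f$ satisfy $\E f(Z)=0$ and $\E f'(Z)^2\le1$. Gaussian integration by parts and the Poincar\'e inequality give
\[
\omega\,\E[f(Z)\sin\omega Z]=\E[f'(Z)\cos\omega Z]-\E[Zf(Z)\cos\omega Z]\le2.
\]
By~\ref{f:peyre}, each coordinate can be transported at $W_2$ cost $4a/\omega$. Take the product coupling.

(iii) For $t\le1/\omega^2$ we have $v\le3$ and $a_t\ge a/e$. Also $\E_{\gamma_t}\sin^2(\omega x_1/v)=(1-e^{-2\omega^2/v})/2\ge1/5$. Using $\sqrt{1+u}\le1+u/2-u^2/16$ for $|u|\le1/2$, we obtain
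\[
\int\sqrt{q_t\gamma_t}\le\Bigl(1-\frac{a^2}{80e^2}\Bigr)^d\le e^{-A/600}.
\]

(iv) The signs $\sigma_i=\operatorname{sign}\sin\omega x_i$ are i.i.d. They have mean $0$ under $\gamma$, and mean $b=a\,\E|\sin\omega Z|\in[a/5,a]$ under $q$. Let $\lambda=d^{-1/2}$. The test function $\sin(\lambda\sum_i\sigma_i)$ has mean $0$ under $\gamma$. Under $q$ its mean is
\[
\operatorname{Im}(\cos\lambda+\mathrm i\,b\sin\lambda)^d=|\cos\lambda+\mathrm i\,b\sin\lambda|^d\,\sin\bigl(d\arctan(b\tan\lambda)\bigr).
\]
The first factor is at least $(1-\lambda^2/2)^d\ge1/2$. The angle in the second factor is at least $c\sqrt A$ and at most $\sqrt A\tan1<\pi/2$.
\end{proof}

\begin{lem}[common estimate]\label{l:gate}
For each $t\le1/\omega^2$ there is a $C^\infty$, $5000\omega^2$-Lipschitz gradient field $s_t$ such that
\[
\norm{s_t-\nabla\ln q_t}_{L^2(q_t)},\ \ \norm{s_t-\nabla\ln\gamma_t}_{L^2(\gamma_t)}\ \le\ 2\omega\sqrt A\,e^{-A/2400}.
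\]
\end{lem}

\begin{proof}
Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le1$. Put $b=A/1200$ and
\[
s_t=\nabla\ln\gamma_t+\chi(V_t/b)\,\nabla V_t.
\]
This is a gradient field. Its Jacobian is $-I/v+\chi\nabla^2V_t+b^{-1}\chi'\,\nabla V_t\nabla V_t^{\mathsf T}$, which has norm at most $3/2+4800\omega^2$.

The field equals $\nabla\ln q_t$ on $\{V_t\ge b\}$ and $\nabla\ln\gamma_t$ on $\{V_t\le-b\}$. Everywhere, it is within $2\omega\sqrt A$ of both scores. By Markov's inequality and Lemma~\ref{l:pair}(iii), both $q_t(V_t<b)$ and $\gamma_t(V_t>-b)$ are at most $e^{b/2}\int\sqrt{q_t\gamma_t}\le e^{-b}$.
\end{proof}

\section{Lower bounds for the corrector step}\label{s:lower}

\subsection{General targets}

\begin{lem}\label{l:two}
Suppose that $q$ and $q'$ satisfy Assumption~\ref{a:smooth}, and that one family $(s_t)$ satisfies Assumptions~\ref{a:lip} and~\ref{a:err} for both. Let $\alpha=\min\{1,W^2/W_2^2(q,q')\}$. Then every corrector has error at least $\alpha\,\TV(q,q')/4$. If $\alpha=1$, its error is at least $\TV(q,q')/2$.
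\end{lem}

\begin{proof}
Let $K$ be the kernel assigned to $(s_t)$, and let $E$ be the error of the corrector. The law $p=(1-\alpha)q+\alpha q'$ satisfies $W_2(p,q)\le W$. Hence $\TV(pK,q)$, $\TV(qK,q)$, and $\TV(q'K,q')$ are all at most $E$. It follows that
\[
2E\ge\TV(pK,qK)=\alpha\,\TV(q'K,qK)\ge\alpha\,(\TV(q,q')-2E).
\]
This gives the first claim. If $\alpha=1$, then $q'K$ is within $E$ of both $q$ and $q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $A$ and a frequency $\Omega>0$, put
\[
r^2=\max\{\Omega^{-2},\,2/L\},\qquad\omega=r\Omega\ge1.
\]
If $\omega>1$, then $\omega^2=2\Omega^2/L$. Once~\eqref{eq:adm} is checked, we take the pair $(q,\gamma)$ of \S\ref{s:pair} and dilate it by $r$. Dilation multiplies distances by $r$ and times by $r^2$, and divides scores by $r$ and Lipschitz constants by $r^2$. By Lemma~\ref{l:pair}, the dilated targets have condition number at most $3$. Their scores along the heat flow are $3/(2r^2)\le L$-Lipschitz, and their $W_2$ distance is at most $4\sqrt A/\Omega$. We make two choices of $(A,\Omega)$.

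\emph{First choice.} Write $\ell=\ell_*$. Let $A=C_0\ell$ and $\Omega^2=\min\{c_0\Lambda_\ell,\,16A/W^2\}$, where $C_0$ is a large constant and $c_0$ is then chosen small. If $\omega>1$, then $1<\omega^2\le2c_0\max(1,\sqrt{d/\ell})$. This forces $\omega^2\le2c_0\sqrt{d/\ell}$, so $A\omega^4\le4c_0^2C_0d$ and~\eqref{eq:adm} holds.

The dilated estimates of Lemma~\ref{l:gate} are defined for $t\le\Omega^{-2}$, which includes $[0,\theta]$. They are $5000\Omega^2\le\wh L$-Lipschitz. Their error for either target is at most
\[
2\Omega\sqrt A\,e^{-A/2400}\le\frac{8Ae^{-A/2400}}W\le\frac{e^{-\ell}}W\le\esc.
\]
The two targets are at TV distance at least $0.99$. Lemma~\ref{l:two} applies with $\alpha\ge\min\{1,c_0\Lambda_\ell W^2/(16A)\}$, and gives error $\gtrsim\min\{1,\Lambda_\ell W^2/\ell\}$. If $W^2\ge C\ell/\Lambda_\ell$, then $\alpha=1$ and the error is at least $1/3$.

\emph{Second choice.} Let $\delta=\min\{1,\sqrt{W\esc},(L\sqrt d\,W^2)^{1/3}\}$, $A=\delta^2/64$, and $\Omega=\delta/W$. If $\omega>1$, then $A\omega^4=\delta^6/(16L^2W^4)\le d/16$, so~\eqref{eq:adm} holds. As the common estimate, take the exact scores of the dilated $\gamma$, which are $L$-Lipschitz. By Lemma~\ref{l:pair}(i), they differ from the scores of the other target by at most $2\Omega\sqrt A=\delta^2/(4W)\le\esc$. The $W_2$ distance between the targets is at most $W/2$. Lemmas~\ref{l:pair}(iv) and~\ref{l:two} give error $\gtrsim\delta$.

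The larger of these two bounds implies the stated one.
\end{proof}

\subsection{Gaussian targets}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Set
\[
\kappa=\max\{\wh L^{-2/3},\sqrt{k/d}\},\quad B=\frac k{\kappa^2}\le d,\quad v=1+\frac Bd,\quad n=2k,\quad\rho^2=C_2\kappa,\quad w=\frac{\rho\sqrt n}{60}.
\]
We choose the large constant $C_2$ below. The constants in the hypotheses are chosen last, so that $\kappa$ is as small as we need; in particular $\rho\le1$. Constants denoted by $C$ in this proof do not depend on $C_2$.

\emph{A random instance.} Draw independently $\mu\sim\cN(0,(B/d)I)$, a uniformly random $n\times d$ matrix $O$ with orthonormal rows, and $b$ uniform in $[0,\rho)^n$. Let $\Gamma=b+\rho\mathbb Z^n$ and $q=\cN(\mu,I)$. Given $Y\sim q$, let $N$ be the vector from $OY$ to the nearest point of $\Gamma$, and put $X=Y+O^{\mathsf T}N$. Let $p$ be the law of $X$ given $(\mu,O,b)$. Then $OX\in\Gamma$ and $W_2^2(p,q)\le\rho^2n/4=C_2k\kappa/2$.

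Call $\mu$ \emph{good} if $|\norm\mu^2-B|\le C\kappa B$. Since $\sqrt{k/d}\le\kappa$, this fails with probability $O(e^{-2k})$. For good $\mu$, define
\[
G=\bigl\{x:\ \norm x^2\le(1+C_1\kappa)vd,\quad\ip{x,\mu}\ge(1-C_1\kappa)B,\quad\dist(Ox,\Gamma)\ge2w\bigr\}.
\]
We have $\sqrt{kB}=\kappa B$ and $\sqrt{kd}\le\kappa d$. So for a suitable universal $C_1$, the first two conditions fail with $q$-probability $O(e^{-2k})$.

For the third condition, a unit-variance Gaussian reduced modulo $\rho$ has density at most $2/\rho$. A ball of radius $u\sqrt n$ in $\R^n$ has volume at most $(u\sqrt{2\pi e})^n$. The failure probability is therefore at most $(2\sqrt{2\pi e}/30)^n\le e^{-2k}$. Thus $q(G^{\mathsf c})=O(e^{-2k})$.

Take the estimate
\[
s_0(x)=-x+\mu\,\bigl(1-\dist(x,G)/w\bigr)_+.
\]
It is exact on $G$ and $\norm\mu^2\le2B\le2d$, so its $L^2(q)$ error is $O(\sqrt d\,e^{-k})$. Its Lipschitz constant is at most $1+\norm\mu/w\le1+60C_2^{-1/2}\kappa^{-3/2}\le\wh L$. So every good $\mu$ gives a valid instance.

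\emph{The blind run.} Run the corrector on $X$, answering each query $x$ by $-x$. Let $z$ be its $j$th query point for a fixed $j$, or its output. Then $z$ is a function of $X$ and the corrector's coins. Taking probability over everything, we claim that
\begin{equation}\label{eq:blind}
\Pr\bigl(\mu\text{ is good and }\dist(z,G)<w\bigr)=O(e^{-2k}).
\end{equation}

On this event, $\dist(Oz,\Gamma)>w$, and so
\begin{equation}\label{eq:far}
\norm{O(z-X)}>w.
\end{equation}
Also $w\le\kappa\sqrt B\le\kappa\sqrt d$ for small $\kappa$. Hence, on the same event,
\begin{equation}\label{eq:relaxed}
\norm z^2\le(1+C\kappa)vd,\qquad\ip{z,\mu}\ge(1-C\kappa)B.
\end{equation}

Marginally $Y\sim\cN(0,vI)$, and $\mu=\frac B{vd}Y+\sqrt{\frac B{vd}}\,\zeta$, where $\zeta\sim\gamma$ is independent of $(Y,O,b)$ and the coins. In particular, $\zeta$ is independent of $z$. Outside an event of probability $O(e^{-2k})$, we therefore have $\ip{z,\zeta}\le2\sqrt k\norm z$ and $\norm Y^2\le(1+C\kappa)vd$. Together with~\eqref{eq:relaxed}, these give $\ip{z,Y}\ge(1-C\kappa)vd$. Expanding the square gives $\norm{z-Y}^2\le C\kappa d$. Since $\norm{X-Y}^2\le C_2k\kappa/2\le\kappa d$, we conclude that
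\begin{equation}\label{eq:near}
\norm{z-X}^2\le C\kappa d.
\end{equation}

Next consider the event $\mathcal A=\{\norm{O(z-X)}^2>C_3\frac nd\norm{z-X}^2\}$. If $X$ had law $\cN(0,vI)$ independently of $O$, then $\mathcal A$ would have probability at most $e^{-5k}$ for a universal $C_3$, by the standard tail bound for a random projection.

In fact, the uniform shift $b$ makes $N$ independent of $(Y,O)$. Given $(O,N)$, the point $X$ therefore has law $\cN(O^{\mathsf T}N,vI)$. Its likelihood ratio with respect to $\cN(0,vI)$ has second moment $e^{\norm N^2/v}\le e^k$. By Cauchy--Schwarz, $\Pr(\mathcal A)\le e^{-2k}$.

Outside $\mathcal A$,~\eqref{eq:near} gives $\norm{O(z-X)}^2\le CC_3\kappa n$. This contradicts~\eqref{eq:far} once $C_2>3600\,CC_3$, which proves~\eqref{eq:blind}.

\emph{Conclusion.} Take a union bound over the at most $e^k+1$ points, and average over $(\mu,O,b)$. For some choice with $\mu$ good, all points of the blind run are at distance at least $w$ from $G$ with probability $1-O(e^{-k})$. On that event the real run coincides with the blind run, and its output is not in $G$. Since $q(G)=1-O(e^{-2k})$, the theorem follows.
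\end{proof}

\section{The matching corrector}\label{s:upper}

\subsection{Three estimates}

The first lemma is the usual Girsanov bound. It requires no regularity of the estimate because the reference process is stationary.

\begin{lem}\label{l:lmc}
Let $\pi=e^{-U}$ be $\beta$-smooth, with Langevin semigroup $(P_t)$. Let $\wh P_t$ be LMC with a Borel drift $s$ and step size $\eta\le1/\beta$, run for time $t$. Then
\[
\int\KL(\delta_xP_t\,\Vert\,\delta_x\wh P_t)\,\pi(\D x)\lesssim t\,\bigl(\pi\norm{s+\nabla U}^2+\beta^2d\eta\bigr).
\]
\end{lem}

\begin{proof}
Let $(x_u)$ be the stationary diffusion. By Girsanov's theorem and data processing, as in~\cite{CCL23a}, the left side is at most
\[
\frac14\sum_j\int_{j\eta}^{(j+1)\eta}\E\norm{s(x_{j\eta})+\nabla U(x_u)}^2\,\D u.
\]
The integrand is at most $2\pi\norm{s+\nabla U}^2+2\beta^2\,\E\norm{x_u-x_{j\eta}}^2$. Since $\pi\norm{\nabla U}^2\le\beta d$, the last expectation is at most $2\eta^2\beta d+4d\eta\le6d\eta$.
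\end{proof}

\begin{lem}[Harnack inequality]\label{l:harnack}
Let $J$ be LMC with an $\wh L$-Lipschitz drift $s$, run for time $h\le1/\wh L$. For $f\ge0$,
\begin{equation}\label{eq:harnack}
Jf(x)\le e^{\norm{x-y}^2/h}\sqrt{J(f^2)(y)}.
\end{equation}
Taking $s=0$, the same holds for the kernel $H$ which adds $\cN(0,2hI)$ noise.
\end{lem}

\begin{proof}
Let $y_0=y,y_1,\dotsc,y_m$ be the chain, with step size $\eta=h/m$ and noise variables $\xi_j$. Put $x_j=y_j+(1-j/m)(x-y)$, so that $x_0=x$ and $x_m=y_m$. Then
\[
x_{j+1}=x_j+\eta s(x_j)+\sqrt{2\eta}\,(\xi_j+b_j),\qquad b_j=\frac{\eta s(y_j)-\eta s(x_j)-(x-y)/m}{\sqrt{2\eta}}.
\]
Since $\eta\wh L\le1/m$, we have $\sum_j\norm{b_j}^2\le2\norm{x-y}^2/h$. Let $M=\exp(-\sum_j\ip{b_j,\xi_j}-\frac12\sum_j\norm{b_j}^2)$. After reweighting by $M$, the variables $\xi_j+b_j$ are i.i.d.\ standard Gaussians. Hence $Jf(x)=\E[Mf(y_m)]$. Apply Cauchy--Schwarz with $\E M^2\le e^{2\norm{x-y}^2/h}$.
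\end{proof}

\begin{lem}[thickness of the typical set]\label{l:shell}
Under Assumption~\ref{a:smooth}, let $\zeta_t=\Delta q_t/q_t$. For $0\le\lambda\le1/(3L)$ and $t\ge0$,
\begin{equation}\label{eq:mgf}
\E_{q_t}e^{\lambda\zeta_t}\le e^{3\lambda^2L^2d},\qquad\E_qe^{\lambda\norm{\nabla U}^2}\le e^{2\lambda Ld}.
\end{equation}
Consequently, $\TV(q_h,q)\lesssim L\sqrt d\,h$ for all $h$. If $h\le1/(12L)$ and $0\le f\le1$, then
\begin{equation}\label{eq:warm}
q_hf\le e^{12L^2dh^2}(qf)^{3/4}.
\end{equation}
\end{lem}

\begin{proof}
It suffices to prove~\eqref{eq:mgf} for $t=0$, since each $q_t$ is $L$-smooth. Here $\zeta=\norm{\nabla U}^2-\Delta U$, so $\norm{\nabla U}^2\le\zeta+Ld$. For $0\le\kappa\le1/(2L)$, the map $T=\mathrm{id}-\kappa\nabla U$ is a diffeomorphism. Hence
\[
1=\E_q\exp\bigl(U-U\circ T+\ln\det(I-\kappa\nabla^2U)\bigr).
\]
By smoothness and the bound $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, the exponent is at least
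\[
\kappa\zeta-\tfrac12L\kappa^2\norm{\nabla U}^2-\kappa^2L^2d\ \ge\ \bigl(\kappa-\tfrac12L\kappa^2\bigr)\zeta-\tfrac32\kappa^2L^2d.
\]
Choose $\kappa\le4\lambda/3$ with $\kappa-L\kappa^2/2=\lambda$. This gives the first bound in~\eqref{eq:mgf}. The second follows from $\norm{\nabla U}^2\le\zeta+Ld$.

Next, $\partial_tq_t=\zeta_tq_t$ and $\E_{q_t}\zeta_t=0$, so $\TV(q_h,q)\le\int_0^h\E_{q_t}(\zeta_t)_+\,\D t$. Use $(\zeta_t)_+\le e^{\lambda\zeta_t}/\lambda$ with $\lambda=1/(3L\sqrt d)$ to get the TV bound.

For~\eqref{eq:warm}, we may assume $qf>0$. Let $\Phi(t)=-\ln q_tf\ge0$, $\lambda=4h$, and $\Phi_0=3\lambda^2L^2d$. Jensen's inequality under the probability measure $fq_t/(q_tf)$ gives
\[
-\lambda\Phi'(t)\le\ln\frac{\E_{q_t}[fe^{\lambda\zeta_t}]}{q_tf}\le\Phi(t)+\Phi_0.
\]
Hence $\Phi(h)+\Phi_0\ge e^{-1/4}(\Phi(0)+\Phi_0)$, and so $\Phi(h)\ge\frac34\Phi(0)-\frac14\Phi_0$.
\end{proof}

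\subsection{Undoing the noise}

We now use the parameters~\eqref{eq:params}, and assume $\ep\le1/2$ and $\Lambda_\ell W^2\le\ell$. We have
\begin{equation}\label{eq:scales}
Lh\le c,\qquad h\le\tau,\qquad h\esc^2\le\ep^3,\qquad\tau\esc^2=\ep^2.
\end{equation}
Let $R_y(x)\propto q(x)\,e^{-\norm{x-y}^2/(4h)}$ be the posterior kernel, so that $qHR=q_hR=q$. In cases (b) and (c), step 1 of Algorithm 1 has the form $H\wh R$, where $\wh R$ is the denoising procedure started from $y$. Put $g_0(y)=\TV(\wh R_y,R_y)$.

\begin{lem}\label{l:denoise}
In cases (b) and (c), $q_h(g_0^2)\lesssim e^{\ell/4}\ep^2$, provided that the constant $c$ in~\eqref{eq:params} is small enough.
\end{lem}

\begin{proof}
\emph{Case (b).} The kernel $R$ is the transition kernel of the exact reverse SDE. Let $(x_t)$ be the heat process started from $q$, and let $t\le t'\le t+\eta$. We have $\nabla\ln q_{t'}(x_{t'})=\E[\nabla\ln q_t(x_t)\mid x_{t'}]$. Since conditional expectation minimizes squared error,
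\[
\E\norm{\nabla\ln q_{t'}(x_{t'})-\nabla\ln q_t(x_t)}^2\le\E\norm{\nabla\ln q_t(x_{t'})-\nabla\ln q_t(x_t)}^2\le2L^2d\eta.
\]
The theorems of Girsanov and Pinsker then give $q_h(g_0^2)\lesssim h(\esc^2+L^2d\eta)\lesssim\ep^3$.

\emph{Case (c).} Now $L^2dh^2\le c^2\ell$. Define
\[
\nu_y=\cN(y-2h\nabla U(y),2hI),\qquad\wh\nu_y=\cN(y+2hs_0(y),2hI).
\]
We first show that
\begin{equation}\label{eq:M}
M:=\E_{y\sim q_h}\E_{R_y}\bigl[(\nu_y/R_y)^4\bigr]\le e^{CL^2dh^2}.
\end{equation}
Let $F(x)=U(x)-\ip{\nabla U(y),x}$, shifted by a constant so that $\nu_yF=0$. Then $R_y\propto e^{-F}\nu_y$, and
\[
\E_{R_y}\bigl[(\nu_y/R_y)^4\bigr]=\nu_y(e^{3F})\,\bigl(\nu_y(e^{-F})\bigr)^3\le\nu_y(e^{3F})\,\nu_y(e^{-3F}).
\]
At $x=y-2h\nabla U(y)+\sqrt{2h}\,\xi$, we have
\[
\norm{\nabla F(x)}^2\le L^2\norm{x-y}^2\le L^2\bigl(8h^2\norm{\nabla U(y)}^2+4h\norm\xi^2\bigr).
\]
By~\ref{f:pisier} and $Lh\le c$,
\[
\nu_y(e^{\pm3F})\le\exp\bigl(CL^2h^3\norm{\nabla U(y)}^2+CL^2h^2d\bigr).
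\]
Write $y=x'+\sqrt{2h}\,\xi'$ with $x'\sim q$ and $\xi'\sim\gamma$ independent. Then $\norm{\nabla U(y)}^2\le2\norm{\nabla U(x')}^2+4L^2h\norm{\xi'}^2$. Averaging with~\eqref{eq:mgf} proves~\eqref{eq:M}.

The density $R_y$ is $1/(4h)$-strongly log-concave and $(1/h)$-smooth. Let $P^y$ be its Langevin kernel at time $4h\ln(1/\ep)$, and let $\wh P^y$ be the LMC kernel of step 1(c). With $g_y(x)=\TV(\delta_x\wh P^y,\delta_xP^y)$,
\[
g_0(y)\le\TV(\wh\nu_y,\nu_y)+\nu_yg_y+\TV(\nu_yP^y,R_y).
\]
We bound the mean square of each term over $y\sim q_h$.
\begin{itemize}
\item The square of the first term is at most $f(y)=\min\{1,h\norm{s_0(y)+\nabla U(y)}^2\}$, and $qf\le\ep^3$. By~\eqref{eq:warm}, $q_hf\le e^{12L^2dh^2}\ep^{9/4}$.
\item For the second term, Lemma~\ref{l:lmc} and $q_hR=q$ give
\[
\E_yR_y(g_y^2)\lesssim h\ln(1/\ep)\,(\esc^2+d\eta/h^2)\lesssim\ep^3\ln(1/\ep).
\]
By Jensen's and H\"older's inequalities and $g_y\le1$,
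\[
\E_y(\nu_yg_y)^2\le\E_y\nu_y(g_y^2)\le M^{1/4}\bigl(\E_yR_y(g_y^2)\bigr)^{3/4}\lesssim M^{1/4}\ep^2.
\]
\item By~\ref{f:semi}, the mean square of the third term is at most $\ep^2\,\E_y\chi^2(\nu_y\,\Vert\,R_y)\le M^{1/2}\ep^2$.
\end{itemize}
The total is $O(e^{Cc^2\ell}\ep^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If Algorithm 1 returns its input, the claimed bound is at least a constant and there is nothing to prove. Otherwise, let $\wh J$ be the kernel of step 1. Let $J=\wh J$ in case (a), and $J=HR$ in cases (b) and (c). In all cases, $J$ has three properties.
\begin{enumerate}[label=(J\arabic*)]
\item\label{j:1} $\KL(q\,\Vert\,qJ)\lesssim h\esc^2$. In case (a), this follows from Lemma~\ref{l:lmc} and convexity. In the other cases $qJ=q$.
\item\label{j:2} $J$ satisfies~\eqref{eq:harnack}. This follows from Lemma~\ref{l:harnack}, together with $(Rf)^2\le R(f^2)$ when $J=HR$.
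\item\label{j:3} There is a random $e$-Lipschitz map $\Psi$ with $\Psi(x)\sim\delta_xJ$ for all $x$. To see this, use the same noise for all starting points. LMC then expands distances by at most $e^{\wh Lh}$, and the exact reverse SDE by at most $e^{2Lh}$.
\end{enumerate}

Let $P_\tau$ be the Langevin kernel of $q$, and let $\wh P_\tau$ be the kernel of step 2. Fix $\phi\in C_c^\infty$ with values in $[0,1]$; such functions determine the TV distance. Put $u=P_\tau\phi$ and $g=|\wh P_\tau\phi-u|\le1$. By Lemma~\ref{l:lmc},~\ref{f:semi}, and~\eqref{eq:scales},
\[
qu=q\phi,\qquad q(g^2)\lesssim\ep^2,\qquad W^2\,q\norm{\nabla u}^2\le\ep^2,\qquad\sup\norm{\nabla u}^2\lesssim1/h.
\]
For any densities, $\mu\le2q+2(\sqrt\mu-\sqrt q)^2$ and $\int(\sqrt\mu-\sqrt q)^2\le\KL(q\,\Vert\,\mu)$. So~\ref{j:1} gives $qJf\lesssim qf+h\esc^2\sup f$ for $f\ge0$. Therefore
\begin{equation}\label{eq:transfer}
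qJ(g^2)\lesssim\ep^2,\qquad W^2\,qJ\norm{\nabla u}^2\lesssim\ep^2+W^2\esc^2\lesssim\ep^2.
\end{equation}
By Pinsker's inequality, also $|qJu-q\phi|\lesssim\ep$.

Let $(X,Y)$ be an optimal coupling of $(p,q)$, and put $D=X-Y$. The event $\norm D^2>h\ell/8$ has probability at most
\[
\frac{8W^2}{h\ell}\lesssim\frac{\Lambda_\ell W^2}\ell+\ep.
\]
On its complement,~\ref{j:2} and~\ref{j:3} give
\begin{align*}
Jg(X)&\le e^{\ell/8}\sqrt{J(g^2)(Y)},\\
|Ju(X)-Ju(Y)|&\le e\norm D\int_0^1(J\norm{\nabla u})(Y+\lambda D)\,\D\lambda\le e^{1+\ell/8}\norm D\sqrt{(J\norm{\nabla u}^2)(Y)}.
\end{align*}
In case (a), $\wh J=J$. In cases (b) and (c), on the same event,
\[
\TV(\delta_X\wh J,\delta_XJ)\le Hg_0(X)\le e^{\ell/8}\sqrt{H(g_0^2)(Y)}.
\]
The sum of these three quantities bounds $|\wh J\wh P_\tau\phi(X)-Ju(Y)|$. Take expectations, and use Cauchy--Schwarz,~\eqref{eq:transfer}, and Lemma~\ref{l:denoise}. We obtain
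\[
|p\wh J\wh P_\tau\phi-q\phi|\lesssim\frac{\Lambda_\ell W^2}\ell+e^{\ell/4}\ep,
\]
which is the claimed error bound.

Step 2 makes $O(1+LW^2/\ep^2+d(LW^2)^2/\ep^6)$ queries. Since $LW^2\le\ell\lesssim\ln(1/\ep)$, this is $O(d/\ep^8)$. The same bound holds for steps 1(a) and 1(b), because $h\le\tau$. Step 1(c) makes $O(d\ep^{-3}\ln(1/\ep))$ queries.

Finally, for any $h>0$, convexity gives $\KL(pH\,\Vert\,qH)\le W^2/(4h)$. By Pinsker's inequality and Lemma~\ref{l:shell}, $\TV(pH,q)\lesssim W/\sqrt h+L\sqrt d\,h$. Choosing $h=(W/(L\sqrt d))^{2/3}$ proves the last claim. \qed

\section{End-to-end analysis}\label{s:end}

Take the pair of \S\ref{s:pair} with $\omega>1$ and $A=4800\ell$. Both $q$ and $\gamma$ have second moment $d$, and the OU process fixes $\gamma$. Let
\[
V_t^\to(x)=\ln(q_t^\to/\gamma)(x)=V_{t'}(e^tx),\qquad t'=(e^{2t}-1)/2.
\]
By Lemma~\ref{l:pair}(i),
\begin{equation}\label{eq:ou}
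\norm{\nabla^2V_t^\to}_\op\le\frac12,\qquad\norm{\nabla V_t^\to}\le2\omega\sqrt A\,\exp\Bigl(-\frac{\omega^2(1-e^{-2t})}2\Bigr).
\end{equation}
So both data distributions satisfy the first bullet of Theorem~\ref{thm:end}. Their TV distance is at least $0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Let $\omega^2=5\ell$. Then~\eqref{eq:adm} holds because $\ell\le cd^{1/3}$. Put $\rho=he^{-\ell}/2$, and fix an offset $b$ to be chosen later. We define estimates for the two data distributions in four ranges of times.
\begin{itemize}
\item \emph{For $t>1/2$,} use $-x$ for both. By~\eqref{eq:ou}, the error is at most $C\ell e^{-3\ell/2}\le e^{-\ell}/2$. This bound on $\norm{\nabla V_t^\to}$ also holds at $t=1/2$.

\item \emph{For $t=1/2$,} use for both the estimate
\[
-x+\frac\rho{e^h-1}\,\psi\Bigl(\frac{x_1-b}\rho\Bigr)e_1.
\]
Here $\psi$ is a fixed smooth $1$-periodic function with $|\psi|\le1$ and $\psi(u)=-u$ for $|u|\le0.495$. The error is at most $e^{-\ell}$, and the Lipschitz constant is $O(1/h)$.

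\item \emph{For $h<t<1/2$,} use $-x$ when the data is $\gamma$. When the data is $q$, use
\[
-x+\chi_0\Bigl(\frac{x_1-b}\rho\Bigr)\nabla V_t^\to(x).
\]
Here $\chi_0:\R\to[0,1]$ is smooth, $1$-periodic, and $O(e^{4\ell})$-Lipschitz. It vanishes on $\mathbb Z$ and equals $1$ at distance at least $e^{-4\ell}$ from $\mathbb Z$. Under $q_t^\to$, the density of $x_1$ is at most twice the Gaussian density, so this estimate is exact outside a set of probability $O(e^{-4\ell})$. Its error is $O(\ell e^{-2\ell})$, and its Lipschitz constant is $O(\ell e^{5\ell}/h)$.

\item \emph{For $t\le h$,} we have $t'\le2h\le1/\omega^2$. Use for both the estimate $e^ts_{t'}(e^tx)$, with $s_{t'}$ from Lemma~\ref{l:gate}. Its error is $O(\ell e^{-2\ell})$, and its Lipschitz constant is $O(\ell)$.
\end{itemize}
For $\ell\ge C$, all these estimates satisfy the second bullet of the theorem.

Run the sampler on the two instances with the same randomness. The runs agree until the predictor step at time $1/2$, and the law of the point entering that step does not depend on $b$. That step maps $x_1$ to $x_1+\rho\psi((x_1-b)/\rho)$. The result lies in $b+\rho\mathbb Z$ unless $(x_1-b)/\rho$ falls in a fixed periodic set of density $1/100$. By averaging over $b\in[0,\rho)$, we can fix $b$ so that this exception has probability at most $1/100$.

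If the exception does not occur, the estimates of both instances equal $-x$ at the iterate for all $h<t<1/2$. The map~\eqref{eq:pred} then fixes the iterate. The two histories therefore agree throughout stage (ii). In stage (iii) all available estimates are identical, so the outputs agree as well.

The two output laws are thus within $1/100$ in TV, while the two data distributions are at least $0.99$ apart. On one of the instances, the error is at least $0.49$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Let $\omega^2=5\ell/h$. The hypothesis on $h$ gives~\eqref{eq:adm} and $5000\omega^2\le\wh L$. For both data distributions, use the estimate of Lemma~\ref{l:gate} at time $0$, and $-x$ at all times $t\ge h$. For $t\ge h$ we have $(1-e^{-2t})/2\ge2h/5$. By~\eqref{eq:ou} and Lemma~\ref{l:gate}, all errors are at most $2\omega\sqrt A\,e^{-2\ell}\le e^{-\ell}/\sqrt h$. The sampler has the same output law on both instances, so its error is at least $0.49$ on one of them.
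\end{proof}

\end{document}
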